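# Cancellation Cannot Be Compiled Away: The Sign Problem of the Backward Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stopping Game writes the gradient of a ReLU network as the difference of two non-negative occupation measures, one per player. In deep networks both can be far larger than their difference, so the attribution map is a small remainder of trajectories that cancel. We prove that passing to another network with the same attribution maps does not, in general, remove this effect unless the new network is very large. For an explicit 1-Lipschitz network with $d$ inputs and $O(d^2)$ neurons, every equivalent ReLU network with $M$ neurons has inputs where the gradient has norm one and the total occupation is $\exp(\Omega(d/\log M))$. Depth, connectivity and weights are unrestricted. For Gaussian networks with a fixed number of geometrically narrowing layers, we determine the trade-off between size and cancellation up to constant factors. Removing cancellation entirely takes size $2^{\Theta(n)}$ already for one hidden layer of $n$ neurons.

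## 1 Introduction

Backward attribution explains a prediction through the routes that lead from the output to the input. Zimmermann et al. (2026) make this precise. Gradients and $\alpha\beta$-LRP (Bach et al., 2015) are integrals over the trajectories of two-player games, in which every negative weight passes the turn. The attribution of a pixel is the weight with which one player reaches it, minus the weight with which the other does. They propose to study the trajectories themselves, with the heatmap as a derived quantity.

How much the trajectories say about the prediction depends on how strongly they cancel. If only one player reaches each pixel, every trajectory points in the direction of the derivative, and rules that reweight trajectories agree in sign. If both players arrive with almost equal weight, a slight reweighting can erase or reverse the map. Following the usage in quantum Monte Carlo (Troyer and Wiese, 2005), we call this the **sign problem** of the network.

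**Can another network do better?** A function has many implementations, and cancellation differs between them. Every continuous piecewise linear function is a maximum of minima of affine functions (Ovchinnikov, 2002), and that representation has no cancellation at all. One may therefore hope to retrain, distill or compile a model into an equivalent one of comparable size whose trajectories can be read at face value. We show that this is impossible in general, and we measure the cost.

**Contributions.**

*(i)* We give an explicit network for which every equivalent ReLU network of polynomial size has cancellation $\exp(\Omega(d/\log d))$ (Theorem 1).

*(ii)* For narrowing Gaussian networks we prove that the given implementation is nearly optimal. Increasing the size to $M$ saves at most a factor of order $\sqrt{\log M}$ per layer, and at fixed depth max-pooling attains this saving (Theorem 2).

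*(iii)* We show that exact sign agreement of all trajectories costs exponential size for a typical network with one hidden layer (Theorem 3).

All three lower bounds are unconditional. They also apply to networks that only approximate the gradient maps, in senses specified below.

## 2 Related Work

**Game and trajectory views.** Gaubert and Vlassopoulos (2025) express the forward pass as the value of a stopping game. Zimmermann et al. (2026) separate its trajectories by player and recover attribution rules from them. Zimmermann and Loho (2026) explain a network through a difference of monotone convex parts. Sixt et al. (2020) show that rules with non-negative propagation matrices collapse toward rank one. These works analyze a given network or a particular transformation of it, whereas our bounds range over all implementations.

**Interval propagation.** The total occupation of the two players also governs the growth of small intervals under interval bound propagation. The closest quantitative work is that of Mao et al. (2024), whose propagation tightness is essentially the reciprocal of our cancellation. They show that it decays exponentially with depth at initialization. That result does not exclude a better network for the same function. Baader et al. (2024) do consider all implementations: no ReLU network for the maximum of two inputs is analyzed exactly by single-neuron relaxations. We obtain an exponential gap.

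**Lower bounds at unrestricted depth.** Superpolynomial lower bounds are known for monotone arithmetic circuits (Valiant, 1980; Jerrum and Snir, 1982), hazard-free circuits (Ikenmeyer et al., 2019), and monotone or input-convex networks (Mikulincer and Reichman, 2022; Hertrich and Loho, 2024). These models exclude negative weights or hazards outright. Theorem 1 allows arbitrary signs and remains informative for very large amounts of cancellation. Depth hierarchies, such as Safran (2026), restrict the depth of the competing network.

The path norm controls oscillation along lines (Nakhleh and Nowak, 2026), but it also counts paths through closed gates. Such arguments do not bound our quantity: the iterated folds $x\mapsto|x-2^{-k}|$ create exponentially many oscillations with total occupation one.

**Tools.** We evaluate networks lexicographically, as in Nesterov (2005). Small sections of polytopes with few vertices go back to Kashin (1977) and Garnaev and Gluskin (1984); we use random signs as in Achlioptas (2003). Identity (4) below is a form of the performance difference identity (Kakade and Langford, 2002). The upper bound in Theorem 2 uses the tabulation idea of Arlazarov et al. (1970), and Theorem 3 uses bottleneck counting (Haken, 1995). The new step is Lemma 1, which lets a section estimate be applied repeatedly to one network.

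## 3 Networks and Occupation Mass

**Networks.** A network is a finite directed acyclic graph with input nodes $x_1,\dots,x_d$ and one output node. Every non-input node is of one of two kinds.

- An *affine node* computes a weighted sum of its predecessors plus a bias.
- A *gate* computes the maximum of at least two predecessors.

A ReLU is a gate whose two predecessors are the constant $0$ and a pre-activation, in that order. All other gates are *pooling gates*. The *pooling depth* $P$ is the largest number of pooling gates on a path. A ReLU network has $P=0$.

The *size* is the sum over all gates of fan-in minus one. For a ReLU network this is the number of neurons. Affine nodes, skip connections, depth and real weights are free. Size bounds $M$ are always at least $2$.

**Trajectories.** A *policy* $\pi$ selects a predecessor $\pi(j)$ at every gate $j$. A *$\pi$-path* runs backward and follows $\pi$ at gates. Its weight $w(\zeta)$ is the product of the affine weights along it. For a node $v$, define

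$$G_\pi(v)=\sum_\zeta w(\zeta)\,e_{i(\zeta)},\qquad m_\pi(v)=\sum_\zeta|w(\zeta)|,$$

where $\zeta$ ranges over the $\pi$-paths from $v$ to an input $i(\zeta)$.

The equilibrium policy $\pi_x$ selects the first predecessor of maximal value at the input $x$. At a ReLU, selecting $0$ means stopping. The $\pi_x$-paths of nonzero weight from the output to an input are the *surviving trajectories*.

Let $\Gamma_x^\pm(i)$ be the total absolute weight of the surviving trajectories of sign $\pm$ that end at pixel $i$. These are the input occupation measures of the Stopping Game, in which the probability of a trajectory times its discount equals $|w(\zeta)|$.

Call $x$ *generic* if $\pi_x$ is constant near $x$. This holds outside a finite union of hyperplanes. At a generic point of a network $g$,

$$\partial_i g(x)=\Gamma^+_x(i)-\Gamma_x^-(i).$$

**Definition 1 (Mass and cancellation).** The *mass* of $g$ at $x$ is

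$$m(x)=\sum_i\bigl(\Gamma_x^+(i)+\Gamma_x^-(i)\bigr).$$

For a target function $f$, put $\operatorname{Lip}(f)=\max_x\|\nabla f(x)\|_1$. The *cancellation* of $g$ is $\kappa(g)=\max_x m(x)/\operatorname{Lip}(f)$. Maxima are over generic points. The network is *cancellation-free* if $\Gamma_x^+(i)\Gamma_x^-(i)=0$ for all $i$ and all generic $x$.

If $g=f$, then $\kappa(g)\ge1$, with equality for cancellation-free networks.

**Relation to relevance propagation.** A *reweighting rule* multiplies the weight of each surviving trajectory by a positive factor before summing. On layered ReLU networks with positive output, Gradient×Input and $\alpha\beta$-LRP with $\alpha,\beta>0$ have this form, up to the common factor $x_i$ at pixel $i$. All reweighting rules give the same signs exactly when the network is cancellation-free.

## 4 The Sign Problem

### 4.1 An explicit network

For $l=1,\dots,d-1$, let $H_l$ be any $(d-l)\times(d-l+1)$ matrix with orthonormal rows that sum to zero. Define

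$$y^{(0)}=x,\qquad y^{(l)}=H_l\,|y^{(l-1)}|,\qquad f_d(x)=|y^{(d-1)}|,\tag{1}$$

with absolute values taken entrywise. Each layer takes absolute values and discards their mean. Since $|t|=\operatorname{ReLU}(t)+\operatorname{ReLU}(-t)$, this is a ReLU network with $d(d+1)$ neurons. Its gradient has Euclidean norm one almost everywhere.

**Theorem 1 (Exponential cancellation).** Let $g$ be any network on $\mathbb R^d$ of size at most $M$ and pooling depth $P$. Put $t=\lceil1600(2P+1)^4\ln M\rceil$. On a nonempty open set of inputs,

$$\langle\nabla g(x),\nabla f_d(x)\rangle\le 2^{\,1-d/t}\,m(x).$$

The network $g$ need not compute $f_d$. If its gradient has inner product at least $\eta>0$ with $\nabla f_d$ almost everywhere, its mass must reach $\eta\,2^{d/t-1}$. Appendix C proves the theorem and the following corollary.

**Corollary 1 (Consequences for explanations).** Let a ReLU network with at most $M$ neurons compute $f_d$, and put $E=2^{\,d/\lceil1600\ln M\rceil-1}$. On a nonempty open set of inputs:

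1. The mass is at least $E$.
2. Removing a fraction at most $\sqrt d/E$ of the trajectory weight erases the gradient map.
3. On a box of sufficiently small half-width $\varepsilon$, interval bound propagation returns half-width at least $E\varepsilon$, although $f_d$ deviates from its central value by at most $\sqrt d\,\varepsilon$.

Thus polynomial size forces cancellation $\exp(\Omega(d/\log d))$, and polynomial cancellation forces size $\exp(\Omega(d/\log d))$. For suitable $H_l$, the network (1) has mass at most $3^d\sqrt d$. At polynomial size, the exponent is therefore correct up to a factor $O(\log d)$.

### 4.2 Gaussian networks

Let $L\ge1$, $n_0=d$ and $n_l\le n_{l-1}/3$ for $l=1,\dots,L$. Consider

$$a^{(0)}=x,\qquad a^{(l)}=\operatorname{ReLU}\bigl(W_l^\top a^{(l-1)}\bigr),\qquad f(x)=\langle w,a^{(L)}\rangle,\tag{2}$$

where $W_l\in\mathbb R^{n_{l-1}\times n_l}$ and $w\in\mathbb R^{n_L}$ have independent standard Gaussian entries. Other layerwise variances only rescale $f$.

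**Theorem 2 (Size–cancellation trade-off).** There are absolute constants $c,C>0$ such that the following holds with probability at least $1-Ce^{-cn_L}$.

*(i)* Every network $g$ of size at most $M$ and pooling depth $P$ with $\|\nabla g-\nabla f\|_1\le c^L\operatorname{Lip}(f)$ almost everywhere satisfies

$$\kappa(g)\ge c^L\prod_{l=1}^L\max\Bigl\{1,\frac{n_l}{(2P+1)^2\ln M}\Bigr\}^{1/2}.$$

*(ii)* The network (2) has cancellation at most $C^L\prod_l\sqrt{n_l}$. For every $M\ge(2d)^{2L}$, some network $g$ of size at most $M$ and pooling depth at most $L$ computes $f$ with

$$\kappa(g)\le C^L\prod_{l=1}^L\max\Bigl\{1,\frac{L\,n_l}{\ln M}\Bigr\}^{1/2}.$$

For fixed $L$ and $M\ge(2d)^{2L}$, the least cancellation at size $M$ and pooling depth at most $L$ is consequently

$$\Theta_L\Bigl(\prod_{l=1}^L\max\{1,n_l/\ln M\}^{1/2}\Bigr).$$

Among ReLU networks of size $M$, the original network is optimal up to a factor $O(\log M)^{L/2}$. The proof is in Appendix D.

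### 4.3 Cancellation-free networks

The preceding bounds weaken as the pooling depth grows. When no cancellation is allowed, this dependence disappears, and only the signs of the maps need to match.

**Theorem 3 (The price of sign agreement).** Let $f$ be the network (2) with one hidden layer of $n\le d/3$ neurons. There are absolute constants $c,C>0$ such that, with probability at least $1-Ce^{-cn}$, every cancellation-free network $g$ with

$$\operatorname{sign}\nabla g=\operatorname{sign}\nabla f\quad\text{almost everywhere}$$

has size at least $ce^{cn}$, whatever its pooling depth. A cancellation-free network of size at most $2^n$ computes $f$ exactly.

The proof is in Appendix E.

## 5 Indifferent Players

We reveal the input in stages of rapidly decreasing magnitude and track the decisions that remain open.

A *flag* is a finite, possibly empty, sequence $\xi=(\xi_1,\dots,\xi_k)$ of vectors in $\mathbb R^d$. It defines the curve

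$$x_\xi(\delta)=\delta\xi_1+\delta^2\xi_2+\dots+\delta^k\xi_k.$$

For small $\delta>0$, the value of each node $v$ on this curve is a polynomial $p_v(\delta)$ of degree at most $k$. This follows by induction, since near $0^+$ a maximum of finitely many polynomials equals one of them. A policy is *admissible* for $\xi$ if $p_{\pi(j)}=p_j$ at every gate $j$. If several choices are admissible, the player at that gate is still indifferent.

**Definition 2 (Slack set).** With $0/0=0$, let

$$K(\xi)=\Bigl\{\frac{G_\pi(v)-G_{\pi'}(v)}{m_\pi(v)+m_{\pi'}(v)}\ :\ v\text{ a node},\ \pi,\pi'\text{ admissible for }\xi\Bigr\}.$$

This finite set records how far the indifferent players can still move a gradient per unit of mass.

**Lemma 1 (Slack sets generate themselves).** Consider a network of size at most $M$ and pooling depth $P$, and put $Q=2P+1$.

*(a)* $K(\xi)$ lies in the unit $\ell_1$ ball. For admissible $\pi,\pi'$, the vector $G_\pi(v)-G_{\pi'}(v)$ is orthogonal to every $\xi_h$.

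*(b)* If $\xi'$ extends $\xi$, every policy admissible for $\xi'$ is admissible for $\xi$. In particular, $K(\xi')\subseteq K(\xi)$.

*(c)* If $\xi$ spans $\mathbb R^d$, then for all small $\delta>0$ the point $x=x_\xi(\delta)$ is generic and $\pi_x$ is admissible.

*(d)* There is a set $A\subseteq K(\xi)$ with $|A|\le M$ and $K(\xi)\subseteq Q\operatorname{absconv}(A)$.

For fixed $Q$, a set with $M$ such generators loses half its radius when cut by $O(\log M)$ random hyperplanes. A section of a polytope usually has many more vertices, so this estimate cannot normally be repeated. By (d), however, the smaller slack set is again generated by $M$ of its own elements. Its radius therefore decays geometrically. If the target still has a kink after all the cuts, the network must produce a large change of gradient from very little slack, which requires large mass.

## 6 Discussion & Conclusion

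Cancellation between the two players is a computational resource. It can always be removed, but small networks rely on it, and for Gaussian networks its exchange rate against size can be determined. An account of a model through its trajectories must allow for the possibility that nearly all of their weight cancels in every implementation of moderate size.

The bounds are worst-case over inputs. The inputs we construct form open sets, which may have small volume. We make no claim about networks that match the target only in value, or only on most inputs. Theorem 3 concerns agreement of all reweighting rules and does not say that a particular rule must fail.

Three questions remain open: quantitative bounds at unbounded pooling depth, the analogue of Theorem 2 for equal widths, and the logarithmic gap in the exponent for $f_d$.

# Supplementary Materials

## A Notation and Conventions

We write $\operatorname{absconv}(A)=\{\sum_{u\in A}\lambda_u u:\sum_u|\lambda_u|\le1\}$. The operator norm is $\|\cdot\|$, the entrywise product is $\odot$, and $D_S$ is the coordinate projection onto $S$. The vector $\epsilon$ has independent uniform signs. Topological order starts at the inputs.

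Gradients and masses are locally constant at generic points. A condition on them that holds almost everywhere therefore holds at every point generic for the networks involved.

Besides the Hoeffding and Chernoff bounds, we use the following facts.

- **(F1) Contraction.** For finite $V\subset\mathbb R^n$ and 1-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$, we have $\mathbb E\max_{v\in V}\sum_i\epsilon_i\varphi_i(v_i)\le\mathbb E\max_{v\in V}\langle\epsilon,v\rangle$ (Ledoux and Talagrand, 1991, Eq. 4.20).
- **(F2) Finite maxima.** $\mathbb E\max_{v\in V}\langle\epsilon,v\rangle\le\sqrt{2\ln|V|}\max_{v\in V}\|v\|_2$ (Boucheron et al., 2013).
- **(F3) Gaussian norm.** A standard Gaussian $m\times n$ matrix $B$ with $n\le m$ has $\|B\|\le3\sqrt m$ with probability at least $1-e^{-m/2}$ (Davidson and Szarek, 2001).
- **(F4) Wendel's formula.** For such a matrix, the probability that some $y\ne0$ has $By\ge0$ is $2^{1-m}\sum_{k<n}\binom{m-1}{k}$ (Wendel, 1962).
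- **(F5) Stiemke's alternative.** If no $y$ has $By\ge0$ and $By\ne0$, then $B^\top a=0$ for some strictly positive $a$.

## B Slack Sets

**Proof of Lemma 1.**

*(a)* The first statement follows from $\|G_\pi(v)\|_1\le m_\pi(v)$. For admissible $\pi$ and $h\ge1$, the number $\langle G_\pi(v),\xi_h\rangle$ is the coefficient of $\delta^h$ in $p_v$. This holds at inputs, passes through affine nodes by linearity, and passes through gates by admissibility. Hence it does not depend on $\pi$.

*(b)* If $\xi$ has length $k$, the two curves differ by $O(\delta^{k+1})$. Node values are Lipschitz functions of the input. The polynomial of a node for $\xi$ is therefore the degree-$k$ truncation of its polynomial for $\xi'$. Equal polynomials have equal truncations.

*(c)* Since $\xi$ spans $\mathbb R^d$, every nonconstant affine function restricts to a nonzero polynomial on the curve. For small $\delta>0$ the curve thus avoids any given finite union of hyperplanes. Also, for small $\delta>0$, two nodes have equal values only if their polynomials agree. So $\pi_x$ is admissible.

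*(d)* Define an admissible policy $\alpha$ in topological order. At each gate, choose an admissible predecessor $q$ that minimizes $m_\alpha(q)$. By induction,

$$m_\alpha(v)\le m_\pi(v)\quad\text{for every node }v\text{ and every admissible }\pi.\tag{3}$$

Let $A$ consist of the vectors

$$u_{j,q}=\frac{G_\alpha(q)-G_\alpha(j)}{m_\alpha(q)+m_\alpha(j)},$$

where $j$ is a gate and $q\ne\alpha(j)$ is an admissible predecessor. There are at most $M$ of them. Each lies in $K(\xi)$: compare $\alpha$ at the node $j$ with the policy that differs from $\alpha$ only by selecting $q$ there.

Fix $v$ and an admissible $\pi$. Let $\lambda_j$ be the sum of the weights of the $\pi$-paths from $v$ to the gate $j$, and let $\bar\lambda_j$ be the sum of their absolute weights. The trivial path has weight one. Then

$$\begin{aligned}G_\pi(v)-G_\alpha(v)&=\sum_j\lambda_j\bigl(G_\alpha(\pi(j))-G_\alpha(j)\bigr),\\ m_\pi(v)-m_\alpha(v)&=\sum_j\bar\lambda_j\bigl(m_\alpha(\pi(j))-m_\alpha(j)\bigr).\end{aligned}\tag{4}$$

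Both identities follow by induction on $v$. Inputs are trivial and affine nodes use linearity. At a gate, write

$$G_\pi(v)-G_\alpha(v)=\bigl[G_\pi(\pi(v))-G_\alpha(\pi(v))\bigr]+\bigl[G_\alpha(\pi(v))-G_\alpha(v)\bigr],$$

and likewise for $m$.

Let $\mathcal J$ be the set of gates where $\pi$ and $\alpha$ differ. By (4), $G_\pi(v)-G_\alpha(v)\in T\operatorname{absconv}(A)$, where

$$T=\sum_{j\in\mathcal J}\bar\lambda_j\bigl(m_\alpha(\pi(j))+m_\alpha(j)\bigr)=m_\pi(v)-m_\alpha(v)+2\sum_{j\in\mathcal J}\bar\lambda_j\,m_\alpha(j).$$

At a ReLU in $\mathcal J$ both choices are admissible, and stopping has mass zero. Hence $m_\alpha(j)=0$ there. For the remaining gates, (3) gives

$$\sum_{j\text{ pooling}}\bar\lambda_j\,m_\alpha(j)\le\sum_{j\text{ pooling}}\bar\lambda_j\,m_\pi(j)\le P\,m_\pi(v),$$

because the middle sum counts each path from $v$ to an input once per pooling gate on it. Thus $T\le Q\,m_\pi(v)$. Apply this to $\pi$ and $\pi'$ and subtract. ∎

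## C The Explicit Network

### C.1 Flags from sign patterns

Given sign vectors $s_l\in\{\pm1\}^{d-l+1}$ for $l=1,\dots,d$, define

$$J_0=I,\qquad J_l=H_l\operatorname{diag}(s_l)J_{l-1}\quad(l<d),\qquad\xi_l=J_{l-1}^\top s_l.$$

Each $J_l$ has orthonormal rows. Hence $J_{l-1}\xi_l=s_l$, and for $l<d$ we have $J_l\xi_l=H_l\mathbf 1=0$. It follows that $J_k\xi_l=0$ for $k\ge l$. The $\xi_l$ are therefore nonzero and pairwise orthogonal, and counting dimensions gives

$$\ker J_l=\operatorname{span}(\xi_1,\dots,\xi_l).\tag{5}$$

On the curve of the full flag $\xi=(\xi_1,\dots,\xi_d)$, induction on $l$ shows that for small $\delta>0$,

$$y^{(l-1)}=J_{l-1}x_\xi(\delta)=\delta^l s_l+O(\delta^{l+1}).$$

Indeed, this vector has sign pattern $s_l$, so $y^{(l)}=J_lx_\xi(\delta)$. Consequently,

$$\nabla f_d(x_\xi(\delta))=\xi_d=s_dJ_{d-1}^\top,\qquad\|\xi_d\|_2=1.\tag{6}$$

### C.2 Halving the slack

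Let $K_l=K(\xi_1,\dots,\xi_l)$ be the slack set of $g$, and put $r_l=\max_{v\in K_l}\|v\|_2$. These depend only on $s_1,\dots,s_l$.

**Lemma 2 (Halving).** Let $t=\lceil1600Q^4\ln M\rceil$ and $l+t\le d-1$. For any $s_1,\dots,s_l$ there are $s_{l+1},\dots,s_{l+t}$ with $r_{l+t}\le r_l/2$.

*Proof.* Assume $r=r_l>0$, and draw the new signs independently and uniformly. Define the quadratic form

$$B(v)=\frac1t\sum_{k=l+1}^{l+t}\Bigl(\|J_{k-1}v\|_2^2-\langle s_k,J_{k-1}v\rangle^2\Bigr).$$

A weighted sum $X$ of independent signs with variance $\sigma^2\le1$ satisfies

$$\mathbb E\,e^{\lambda(X^2-\sigma^2)}\le e^{2\lambda^2}\qquad(|\lambda|\le1/4).$$

For $\lambda\ge0$, this follows from the sub-Gaussian bound $\mathbb Ee^{\lambda X^2}\le(1-2\lambda\sigma^2)^{-1/2}$. For $\lambda<0$, use $e^{\lambda X^2}\le1+\lambda X^2+\lambda^2X^4/2$ and $\mathbb EX^4\le3$.

The matrix $J_{k-1}$ is determined before $s_k$ is drawn. Apply the bound conditionally at each step and take $\lambda=\pm\theta/4$. For every fixed $v$ with $\|v\|_2\le r$ and every $0<\theta\le1$, this gives

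$$\mathbb P\bigl(|B(v)|>\theta r^2\bigr)\le2e^{-\theta^2t/8}.$$

Take $\theta=1/(8Q^2)$ and the set $A\subseteq K_l$ from Lemma 1(d). Up to sign, there are at most $M^2$ nonzero vectors $(u\pm u')/2$ with $u,u'\in A$. Since $2M^2e^{-t/(512Q^4)}<1$, some outcome has $|B|\le\theta r^2$ on all of them.

By polarization, the associated bilinear form is at most $2\theta r^2$ in absolute value on $A\times A$. Hence

$$|B(v)|\le2\theta Q^2r^2=r^2/4\qquad\text{for all }v\in K_l.$$

Now let $v\in K_{l+t}\subseteq K_l$. By Lemma 1(a), $\langle s_k,J_{k-1}v\rangle=\langle\xi_k,v\rangle=0$ for $k\le l+t$. By (5), $\|J_{k-1}v\|_2=\|v\|_2$ for these $k$. Thus $\|v\|_2^2=B(v)\le r^2/4$. ∎

### C.3 The lower bound

**Proof of Theorem 1.** We have $r_0\le1$, and the $r_l$ are non-increasing. Repeated use of Lemma 2 gives $s_1,\dots,s_{d-1}$ with

$$r_{d-1}\le2^{-\lfloor(d-1)/t\rfloor}\le2^{1-d/t}.$$

For the two choices $s_d=\pm1$, Lemma 1(b,c) provides points $x_\pm$, generic for both networks, at which the policies of $g$ are admissible for $(\xi_1,\dots,\xi_{d-1})$. Therefore

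$$\|\nabla g(x_+)-\nabla g(x_-)\|_2\le r_{d-1}\bigl(m(x_+)+m(x_-)\bigr).$$

By (6), $\nabla f_d(x_+)$ and $\nabla f_d(x_-)$ are opposite unit vectors. Hence

$$\sum_\pm\langle\nabla g(x_\pm),\nabla f_d(x_\pm)\rangle\le r_{d-1}\sum_\pm m(x_\pm).$$

The claimed inequality holds at one of the two points, and by genericity on a neighborhood of it. ∎

**Proof of Corollary 1.** Item 1 is Theorem 1 with $P=0$ and $g=f_d$. For item 2, remove weight $|\partial_if_d(x)|$ from the heavier player at each pixel. The total removed is $\|\nabla f_d(x)\|_1\le\sqrt d$.

For item 3, affine nodes propagate half-widths through their absolute weights. For small $\varepsilon$, a ReLU that is active at $x$ leaves its interval unchanged. By induction, every node $v$ has half-width at least $\varepsilon\,m_{\pi_x}(v)$. The bound on $f_d$ holds because it is 1-Lipschitz. ∎

**Mass of the network (1).** Let $H_l$ consist of all rows but the first of a reflection $I-2hh^\top$, with $\|h\|_2=1$, that maps $\mathbf 1$ to a multiple of $e_1$. The entrywise absolute value of $H_l$ has operator norm at most $3$. So the mass $\big\||H_{d-1}|\cdots|H_1|\big\|_1$ is at most $3^d\sqrt d$.

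## D Gaussian Networks

### D.1 Properties of the weights

**Lemma 3 (Tall Gaussian matrices).** Let $B$ be a standard Gaussian $m\times n$ matrix with $n\le5m/12$.

*(a)* For $0<\eta<1$, the probability that $\|B\|\le6\sqrt m$ and $\|By\|_1<\eta m$ for some unit vector $y$ is at most $(450\eta)^{m/2}$.

*(b)* With probability at least $1-e^{-m/72}$, some strictly positive $a$ satisfies $B^\top a=0$.

*Proof.* (a) The unit sphere has an $(\eta/6)$-net with at most $(18/\eta)^n$ points. On the event in question, some net point $y'$ has $\|By'\|_1<2\eta m$. Bounding the Gaussian density by its maximum, this has probability at most

$$(2\pi)^{-m/2}\,\frac{(4\eta m)^m}{m!}\le(5\eta)^m$$

for each $y'$. Take a union bound and use $n\le m/2$.

(b) By Hoeffding's inequality, the probability in (F4) is at most $e^{-2(m/12)^2/m}$. Apply (F5). ∎

Put $c_0=8\cdot10^{-4}$. For $1\le l<L$, call $S\subseteq[n_l]$ *good* if:

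- **(G1)** $\|D_SW_{l+1}y\|_1\ge c_0n_l\|y\|_2$ for all $y$;
- **(G2)** some $a$ that is positive on $S$ and zero elsewhere satisfies $W_{l+1}^\top a=0$.

Draw $S$ by keeping each index independently with probability $0.9$. Then $|S|\ge0.8n_l$ except with probability $e^{-\Omega(n_l)}$, and in that case $n_{l+1}\le5|S|/12$. Apply (F3) and Lemma 3, with $\eta=10^{-3}$, to the rows in $S$. Over the joint choice of $S$ and $W_{l+1}$, the set is good except with probability $Ce^{-cn_l}$.

We now apply Markov's inequality to the conditional failure probability given $W_{l+1}$, and sum over the geometrically decreasing widths. Together with (F3) and Lemma 3(a), this shows that with probability at least $1-Ce^{-cn_L}$:

1. For each $1\le l<L$, the random set $S$ is good with probability greater than $1/2$.
2. $\|W_1y\|_1\ge c_0d\|y\|_2$ for all $y$, and $\|w\|_1\ge c_0n_L$. No entry of $w$ is zero.
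3. $\|W_l\|\le3\sqrt{n_{l-1}}$ for all $l$, and $\|w\|_2\le3\sqrt{n_L}$.

Small $n_L$ are absorbed in $C$. Fix such weights and put $\Lambda=d\prod_{l=1}^L\sqrt{n_l}$. Property 3 gives

$$\operatorname{Lip}(f)\le3^{L+1}\Lambda.\tag{7}$$

### D.2 The lower bound

**Proof of Theorem 2(i).** Write $\rho_l=\max\{1,n_l/(Q^2\ln M)\}^{1/2}$.

**Flags.** Given good sets $S_1,\dots,S_{L-1}$, to be chosen successively below, put

$$U_1=W_1,\qquad U_{l+1}=U_lD_{S_l}W_{l+1}.$$

These matrices are injective by property 2 and (G1). We construct nested flags $\xi^{[l]}$ that span $\ker U_l^\top$. Along every extension of $\xi^{[l]}$, the pre-activation of layer $l$ will equal $U_l^\top x$ for small $\delta$.

Let $\xi^{[1]}$ be a basis of $\ker U_1^\top$. Given $\xi^{[l]}$, take $a$ from (G2), and let $z$ equal $a$ on $S_l$ and $-1$ elsewhere. Append a direction $\xi_k$ with $U_l^\top\xi_k=z$.

Along every further extension, layer $l$ has pre-activation $\delta^kz+O(\delta^{k+1})$. Its active set is therefore $S_l$, and none of its pre-activations vanishes. Moreover,

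$$U_{l+1}^\top\xi_k=W_{l+1}^\top a=0.$$

All directions chosen so far lie in $\ker U_{l+1}^\top$. Append a basis of this kernel to obtain $\xi^{[l+1]}$.

**Slack in layer coordinates.** By Lemma 1(a), the slack set $K(\xi^{[l]})$ of $g$ lies in the range of $U_l$. Define

$$V_l=\{y:U_ly\in K(\xi^{[l]})\},\qquad r_l=\max_{y\in V_l}\|y\|_2,\qquad\omega_l=\mathbb E\max_{y\in V_l}\langle\epsilon,y\rangle.$$

Lemma 1(a) and property 2 give $r_1\le1/(c_0d)$. Lemma 1(d) and (F2) give $\omega_l\le Qr_l\sqrt{2\ln(2M)}$, while Cauchy–Schwarz gives $\omega_l\le r_l\sqrt{n_l}$. Thus

$$\omega_l\le2r_l\sqrt{n_l}/\rho_l.\tag{8}$$

**Choosing $S_l$.** For the random set $S$, let

$$Z(S)=\max\{\|v\|_1:v\in V_l,\ \operatorname{supp}v\subseteq S\}.$$

This is defined because $0\in V_l$. Let $b_i$ indicate $i\notin S$, and let $b'$ be an independent copy of $b$. A vector supported on $S$ satisfies $0.1\|v\|_1=\sum_i(0.1-b_i)|v_i|$. Jensen's inequality, symmetry and (F1) yield

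$$0.1\,\mathbb EZ\le\mathbb E\max_{v\in V_l}\sum_i(b_i'-b_i)|v_i|=\mathbb E\max_{v\in V_l}\sum_i\epsilon_i(b_i'-b_i)|v_i|\le\omega_l.$$

So $Z(S)\le20\omega_l$ with probability at least $1/2$. By property 1, we can choose a good set $S_l$ with this bound.

If $y\in V_{l+1}$, then Lemma 1(b) gives $D_{S_l}W_{l+1}y\in V_l$. This vector is supported on $S_l$. By (G1), $c_0n_l\|y\|_2\le20\omega_l$, and (8) gives

$$r_{l+1}\le\frac{40}{c_0}\,\frac{r_l}{\rho_l\sqrt{n_l}}.\tag{9}$$

Also, (G1) implies $\|D_{S_l}W_{l+1}y\|_2\ge c_0\sqrt{n_l}\|y\|_2$. With property 2, this yields

$$\|U_Ly\|_1\ge\frac{c_0^L\Lambda}{\sqrt{n_L}}\,\|y\|_2.\tag{10}$$

**The last layer.** For each $s\in\{\pm1\}^{n_L}$, extend $\xi^{[L]}$ by a direction that $U_L^\top$ maps to $s$, and then by a basis of $\mathbb R^d$. Lemma 1(b,c) gives points $x_s$, generic for both networks, with

$$\begin{aligned}\nabla f(x_s)-\nabla f(x_{-s})&=U_L(s\odot w),\\ \nabla g(x_s)-\nabla g(x_{-s})&=\lambda_sU_Ly_s.\end{aligned}$$

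Here $y_s\in V_L$ and $0\le\lambda_s\le2\mu$, where $\mu$ is the maximal mass of $g$. The first identity, (10) and $\|w\|_2\ge c_0\sqrt{n_L}$ show that

$$\operatorname{Lip}(f)\ge c_0^{L+1}\Lambda/2.\tag{11}$$

For a sufficiently small absolute constant $c$, the hypothesis and (7) give $\|\nabla g-\nabla f\|_1\le c_0^{L+1}\Lambda/4$. By (10),

$$\|\lambda_sy_s-s\odot w\|_2\le c_0\sqrt{n_L}/2.$$

Take the inner product with $\epsilon=s\odot\operatorname{sign}w$:

$$2\mu\max_{y\in V_L}\langle\epsilon,y\rangle\ge\|w\|_1-c_0n_L/2\ge c_0n_L/2.$$

Averaging over $s$ and using (8) and (9), we obtain

$$\mu\ge\frac{c_0\rho_L\sqrt{n_L}}{8r_L}\ge\Bigl(\frac{c_0}{40}\Bigr)^{L+1}\Lambda\prod_{l=1}^L\rho_l.$$

Divide by $\operatorname{Lip}(f)$ and apply (7). ∎

### D.3 The upper bound

**Proof of Theorem 2(ii).** The entrywise absolute value of $W_l$ has operator norm at most $\|W_l\|_F\le\sqrt{n_l}\|W_l\|$. The network (2) therefore has mass at most $3^{L+1}\Lambda\prod_l\sqrt{n_l}$. Together with (11), this proves the first claim.

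Fix an integer $k\ge1$. For each $y\in\mathbb R^{n_l}$ we construct a network computing $\langle y,a^{(l)}\rangle$ with mass at most $\mu_l\|y\|_2$ and size at most $M_l$. For $l=0$, use one affine node, so $\mu_0=\sqrt d$ and $M_0=0$.

For $l\ge1$, partition the support of $y$ into at most $n_l/k+2$ nonempty groups, each of size at most $k$ and of constant sign. If $y$ has sign $\sigma_I$ on the group $I$, then

$$\sum_{i\in I}y_ia_i^{(l)}=\sigma_I\max_{T\subseteq I}\bigl\langle W_lD_T|y|,\ a^{(l-1)}\bigr\rangle.$$

Use one pooling gate per group, and construct its predecessors recursively. Only the selected predecessor contributes mass. By Cauchy–Schwarz, the total mass is at most

$$\mu_{l-1}\|W_l\|\sum_I\|D_Iy\|_2\le\mu_{l-1}\|W_l\|\sqrt{n_l/k+2}\,\|y\|_2.$$

The sizes satisfy $M_l+1\le n_l2^k(M_{l-1}+1)$.

For $l=L$ and $y=w$, the resulting network computes $f$. It has size at most $(d2^k)^L$, pooling depth at most $L$, and mass at most $3^{L+1}\Lambda\prod_l\sqrt{n_l/k+2}$. Take

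$$k=\bigl\lfloor L^{-1}\log_2M-\log_2d\bigr\rfloor.$$

Since $M\ge(2d)^{2L}$, we have $k\ge(\log_2M)/(2L)\ge1$. The claim follows from (11). ∎

## E Cancellation-Free Networks

**Proof of Theorem 3.** Write $W=W_1$ and $v_S=WD_Sw$ for $S\subseteq[n]$. Then $v_S$ is the gradient of $f$ when the active set is $S$.

**Upper bound.** Let $N_+$ and $N_-$ be the sets of neurons with positive and negative output weights. Then

$$f(x)=\max_{T\subseteq N_+}\ \min_{T'\subseteq N_-}\langle v_{T\cup T'},x\rangle.$$

Write each minimum as a negated maximum. This network has size at most $2^n$, and at most one surviving trajectory reaches each pixel.

**Properties of the weights.** For the lower bound we may assume that $n$ is large. Call a vector in $\mathbb R^d$ *sparse* if it has at most $d/3$ nonzero entries, and *dense* otherwise.

Almost surely, all $n\times n$ minors of $W$ are nonzero. Every nonzero vector in the range of $W$ then has at least $d-n+1>2d/3$ nonzero entries. Hence each coset of this range contains at most one sparse vector.

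A standard Gaussian has absolute value in $[1,2]$ with probability greater than $1/4$. Except with probability $e^{-\Omega(n)}$, we can therefore choose a set $N$ of $n'=\lfloor n/5\rfloor$ indices with $1\le|w_j|\le2$, depending only on $w$.

Apply (F3) to $W$. Apply Lemma 3(a), with $\eta=10^{-5}$, to every submatrix with columns $N$ and more than $d/3$ rows. The union bound over these submatrices is at most $2^d(450\eta)^{d/6}=e^{-\Omega(d)}$. With the claimed probability we thus have $\|W\|\le3\sqrt d$ and

$$\|D_Iv_S\|_1\ge c_1d\sqrt{|S|}\qquad(S\subseteq N,\ |I|>d/3),\tag{12}$$

where $c_1=10^{-5}/3$.

**Bottlenecks.** Let $g$ have size at most $M$, and let $\xi$ be a basis of $\ker W^\top$. By Lemma 1(a), the vectors $G_\pi(v)$ of any one node $v$ lie in a single coset of the range of $W$, as $\pi$ ranges over the policies admissible for $\xi$.

A *port* is the output node or a predecessor of a gate. There are at most $2M+1$ ports. Splitting paths at their first gate gives, for every port $z$,

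$$G_\pi(z)=u_z+\sum_{j\text{ gate}}\lambda_{z,j}\,G_\pi(j),\tag{13}$$

where $u_z$ and $\lambda_{z,j}$ do not depend on $\pi$.

Fix a nonempty $S\subseteq N$. Extend $\xi$ by a direction that $W^\top$ maps to $1$ on $S$ and $-1$ elsewhere, and then by a basis of $\mathbb R^d$. Lemma 1(b,c) gives a generic point with $\nabla f=v_S$ at which the policy $\pi$ of $g$ is admissible for $\xi$.

Call a node *reached* if a $\pi$-path of nonzero weight leads to it from the output. Let $z$ be the first reached port, in topological order, for which $G_\pi(z)$ is dense. It exists because the output gradient has the same support as $v_S$. We say that $z$ *serves* $S$.

If $\lambda_{z,j}\ne0$, then $\pi(j)$ is an earlier reached port. So $G_\pi(j)=G_\pi(\pi(j))$ is the unique sparse vector in the coset of $j$. By (13), the dense vector $h_z=G_\pi(z)$ is the same for all sets served by $z$.

Fix a path of nonzero weight from the output to $z$. Whenever $h_z(i)\ne0$, this path can be continued to pixel $i$ by a $\pi$-path whose sign is that of $h_z(i)$. The network is cancellation-free, so the resulting trajectory has the sign of $\partial_ig$, and hence of $v_S(i)$. Thus $v_S$ and $h_z$ have the same signs on $I=\operatorname{supp}h_z$, up to one common sign. With $\sigma=\operatorname{sign}h_z$, (12) gives

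$$|\langle\sigma,v_S\rangle|=\|D_Iv_S\|_1\ge c_1d\sqrt{|S|}.\tag{14}$$

**Counting.** Draw $S\subseteq N$ by including each index independently with probability $p=(c_1/20)^2$. For large $n$, we have $|S|\ge pn'/2$ with probability at least $1/2$. If a fixed port $z$ serves such a set, then (14) implies

$$|\langle\sigma,v_S\rangle|\ge14pd\sqrt{n'}.$$

Put $y=W^\top\sigma$, so that $\|y\|_2\le3d$ and $\langle\sigma,v_S\rangle=\sum_{j\in S}w_jy_j$. The mean of this sum has absolute value at most $6pd\sqrt{n'}$, and $\sum_{j\in N}w_j^2y_j^2\le36d^2$. By Hoeffding's inequality, the displayed event has probability at most $2e^{-3p^2n'}$.

Every nonempty set is served by some port. Therefore

$$\tfrac12\le(2M+1)\cdot2e^{-3p^2n'},$$

which gives $M\ge ce^{cn}$. ∎
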